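# Circuits and Value Functions in Linear Two-Level Programs of Fixed Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonconvexity of a linear two-level program is carried by the follower's value function, a convex function of $r=\operatorname{rank}A_2$ variables. We ask which convex functions arise from small programs. For $r=1$, every convex piecewise linear function on $[0,1]$ with $L$-bit breakpoints, whose values at $3L$-bit arguments are computed by a Boolean circuit of size $T$, is exactly the value function of a linear program of size $T^{O(\log T/\log\log T)}$. The size is polynomial if the circuit has polylogarithmic depth. In the plane, extension complexity and circuit complexity are therefore equivalent up to a quasipolynomial in these quantities and the bit length. For every fixed $r$, a similar bound, with polynomial dependence on the condition number, holds for approximating smooth strongly convex functions to exponential accuracy. For $r=4$, in contrast, an explicit function computable in polynomial time needs $\Omega(\varepsilon^{-1/6})$ inequalities for accuracy $\varepsilon$. The general question remains open for $r=2,3$.

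**Key words.** Linear two-level program, value function, extended formulation, polygon, Boolean circuit, subdivision procedure, semidefinite cone.

## 1. Introduction

In a linear two-level program a leader chooses $x$ and a follower answers by solving a linear program. The problem is

$$[\mathbf P]\qquad \min\{c_1^Tx+d_1^Ty:\ A_1x+B_1y\le g_1,\ x\ge0,\ y\text{ solves }\mathbf R(x)\},$$

$$[\mathbf R(x)]\qquad \varphi(x)=\min\{d_2^Ty:\ A_2x+B_2y\le g_2,\ y\ge0\}.$$

Tuy, Migdalas and Värbrand [22] reduced (**P**) to a quasiconcave minimization problem in dimension $1+r$, where $r=\operatorname{rank}A_2$. Their method works with the epigraph $C$ of $\varphi$. This set is a projection of an explicit polyhedron [22, Proposition 7], and the constraints of its polar are generated one at a time. Their aim was to exploit the structure of $C$.

How much structure is there? A small program $\mathbf R(x)$ makes $\varphi$ convex, piecewise linear and easy to evaluate. We ask whether, for fixed $r$, every function with these three properties comes from a small program.

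Basu, Ryan and Sankaranarayanan [2] determined the sets that two-level programs represent when size is disregarded. Sugishita and Carvalho [21] showed that (**P**) is NP-hard with a single leader variable. Neither result tells us which functions $\varphi$ have small programs. In the terminology that goes back to Yannakakis [25], this is a question about the extension complexity of $C$.

When the dimension grows, the answer is known. Rothvoß [19] showed that efficient optimization does not imply a small linear program. Hertrich and Loho [13] then proposed differences of two linear programs, and Black *et al.* [4] proved these to be more powerful. It has recently been shown that such differences capture polynomial-time optimization over polytopes [23]. In two-level terms, [23] concerns the leader's cost. It gives no single small program for the function itself.

Much less is known in fixed dimension. Ben-Tal and Nemirovski [3] used symmetry to approximate the disc within $\varepsilon$ by $O(\log(1/\varepsilon))$ inequalities. For a general polygon with $n$ vertices, Shitov [20] obtained $O(n^{2/3})$ inequalities. Fiorini, Rothvoß and Tiwary [8] and Kwan, Sauermann and Zhao [16] gave lower bounds near $\sqrt n$, by counting or for generic coordinates. For an efficiently computable function with $2^{\Theta(L)}$ pieces, these results leave the whole range between $L$ and $2^{\Theta(L)}$ open.

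In the present paper we show that the answer depends on the rank.

- For $r=1$, a circuit evaluating a convex piecewise linear function with short rational breakpoints can be converted, in quasipolynomial time, into one linear program with exactly that value function (Theorem 1). A converse holds as well (Corollary 1).
- For every fixed $r$, the construction approximates smooth strongly convex functions to exponential accuracy, at an additional cost polynomial in the condition number (Theorem 2).
- For $r=4$, and hence for all larger $r$, no general conversion of this kind exists (Theorem 3). The proof also shows that the theorem of Ben-Tal and Nemirovski has no analogue for $3\times3$ semidefinite matrices.

Consequently, if the leader's cost happens to be convex, the second level can be removed at quasipolynomial cost in rank one, while in rank four its removal may be exponentially expensive. We do not settle ranks two and three, and we do not know whether the bound in rank one can be made polynomial for all circuits.

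## 2. The Representation Problem

A *description* of a polyhedron is a system of linear equations and inequalities whose solution set projects onto it. In upper bounds the system is rational and its *size* is its binary length. In lower bounds we count only inequalities and allow real coefficients.

A description of a polytope $P\subset R^{r+1}$ turns $\min\{\eta:(x,\eta)\in P\}$ into a program $\mathbf R(x)$ in which $A_2$ has $r$ columns. It is therefore enough to construct descriptions.

We shall use the following observation from [25]. If $P$ has a description with $k$ inequalities, then for $z\in P$ and every affine function $\omega$ that is nonnegative on $P$,

$$\omega(z)=\sum_{j=0}^k\alpha_j(z)\beta_j(\omega),\qquad \alpha_j,\beta_j\ge0. \tag{1}$$

Here $\alpha_0=1$, the other $\alpha_j$ are the slacks of a lift of $z$, and the $\beta_j$ are Farkas multipliers. Choosing lifts and multipliers of least norm makes these functions semialgebraic, hence measurable.

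Boolean circuits have gates with two inputs. The size $T\ge16$ includes inputs and outputs, and $D$, with $2\le D\le T$, is a bound on the depth. Rational outputs are given as fractions, not necessarily reduced. Logarithms are to base 2. Put

$$\sigma(T,D)=T^{\,1+\log D/\log\log T}.$$

Thus $\sigma=T^{O(\log T/\log\log T)}$ always, and $\sigma=T^{O(1)}$ if $D=(\log T)^{O(1)}$.

Comparison, addition, multiplication and division with remainder have circuits of polynomial size and polylogarithmic depth [24]. Appending a bounded number of such operations to a circuit changes $\sigma$ only polynomially. Throughout, $r$ is fixed and implied constants may depend on it.

## 3. Stable Linear Descriptions of Circuits

The usual gate-by-gate relaxation of a circuit is exact on binary inputs, but an error in the input may double at each layer; compare Hrubeš [14]. We need a relaxation in which errors do not grow.

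The next lemma puts known interactive proof techniques into the linear form that we need. It uses the sum-check method [17] layer by layer, as in Goldwasser, Kalai and Rothblum [11], with parameters like those of Fortnow and Lund [9]. Kalai, Raz and Regev [15] have previously applied proof systems of this kind to linear programming.

LEMMA 1. *Let a circuit of size $T$ and depth $D$ compute $g:\{0,1\}^\nu\to\{0,1\}^\mu$. In time $\sigma(T,D)^{O(1)}$ one can construct a description of a polytope $K\subset[0,1]^{\nu+\mu}$ that contains all points $(u,g(u))$ and satisfies*

$$\|w-g(v)\|_\infty\le2\|p-v\|_1\qquad\forall (p,w)\in K,\ \forall v\in\{0,1\}^\nu .$$

*Proof.* By inserting copy gates, arrange the circuit in layers $0,\dots,D$ of at most $T$ gates each. The inputs form layer 0 and the outputs lie in layer $D$. Put $h=\lceil\sqrt{\log T}\rceil$ and $m=\lceil\log T/\log h\rceil$. Let $F$ be a prime field of order $q\in[12Dmh,24Dmh]$, and let $H=\{0,\dots,h-1\}\subset F$.

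Name the gates of each layer by distinct elements $\gamma\in H^m$. Let $\chi_\gamma$ be the polynomial on $F^m$, of degree less than $h$ in each variable, that equals 1 at $\gamma$ and 0 elsewhere on $H^m$. For an input $u$, define

$$W_i(z)=\sum_{\gamma\text{ in layer }i}\chi_\gamma(z)\operatorname{value}(\gamma),\qquad z\in F^m .$$

Suppose gate $\gamma$ applies the multilinear polynomial $\pi_\gamma$ to its predecessors $\gamma',\gamma''$. For $i\ge1$ and $a,b\in F^m$ put

$$G_{i,z}(a,b)=\sum_{\gamma\text{ in layer }i}\chi_\gamma(z)\chi_{\gamma'}(a)\chi_{\gamma''}(b)\,\pi_\gamma\big(W_{i-1}(a),W_{i-1}(b)\big).$$

This polynomial has degree less than $2h$ in each of its $2m$ variables, and its sum over $H^{2m}$ is $W_i(z)$.

A *view* is a quantity depending on $u$, together with a finite alphabet containing its possible values. We now list views and *rules*. A rule states that one view determines another through a map that does not depend on $u$.

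(i) The bits $u_j$ are views. For each $z$, so are the partial sums of $W_0(z)$ over the first $j$ inputs; the empty sum has a one-letter alphabet. The pair consisting of the $(j-1)$-th sum and $u_j$ is also a view. It determines both its members and the $j$-th sum.

(ii) For $0\le j\le2m$ and $\rho\in F^j$, the sum
$$S_{i,z}(\rho)=\sum_{\omega\in H^{2m-j}}G_{i,z}(\rho,\omega)$$
is a view. For $j=0$ it is the view $W_i(z)$. For $j<2m$ the polynomial $X\mapsto S_{i,z}(\rho,X)$ is a view, whose alphabet consists of all polynomials of degree less than $2h$. It determines $S_{i,z}(\rho)$ by summation over $H$, and each $S_{i,z}(\rho,\xi)$, $\xi\in F$, by evaluation.

(iii) Each pair $(W_{i-1}(a),W_{i-1}(b))$ is a view, and it determines $S_{i,z}(a,b)$. If $a=b$, it is determined by $W_{i-1}(a)$. Otherwise let $j$ be the first coordinate in which $a$ and $b$ differ. Substituting $X$ for both $a_j$ and $b_j$ gives a pair of polynomials of degree less than $h$, which is a view. It determines the original pair and, for each $\xi\in F$, the pair with $a_j=b_j=\xi$.

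The description has a probability vector for each view. For each rule, it requires the vector of the determined view to be the image of the vector of the determining view. The coordinates $p_j$ and $w_j$ are the probabilities of the value 1 in the views $u_j$ and $W_D(\gamma_j)$, where $\gamma_j$ is the $j$-th output. Point masses show that $(u,g(u))\in K$. The size is $T^{O(1)}q^{O(m+h)}=\sigma^{O(1)}$.

Now fix a solution and a binary vector $v$. Let $\operatorname{err}(V)$ be the probability that the view $V$ differs from its value on input $v$. If $V$ determines $V'$, then $\operatorname{err}(V')\le\operatorname{err}(V)$. Put $E_i=\max_z\operatorname{err}(W_i(z))$. The union bound in (i) gives $E_0\le\|p-v\|_1$.

Let $\Pi$ be a polynomial view in (ii) or (iii). Two distinct letters of its alphabet agree at fewer than $2h$ points. Averaging over $\xi\in F$ therefore gives

$$(1-2h/q)\operatorname{err}(\Pi)\le\max_{\xi\in F}\operatorname{err}(\Pi(\xi)).$$

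The rules lead from $W_i(z)$ to views $W_{i-1}(a)$ through at most $3m$ polynomial views. Hence $E_D\le(1-2h/q)^{-3mD}E_0\le2E_0$. Finally, $|w_j-g_j(v)|\le E_D$. □

LEMMA 2. *Let a circuit of size $T$ and depth $D$ compute a rational map $\Phi:\{0,1\}^\nu\to[-1,1]^k$. In time $\sigma^{O(1)}$ one can construct a description of a polytope $K\subset[0,1]^\nu\times[-1,1]^k$ that contains all points $(u,\Phi(u))$ and satisfies*

$$\|w-\Phi(v)\|_\infty\le12\|p-v\|_1\qquad\forall(p,w)\in K,\ \forall v\in\{0,1\}^\nu. \tag{2}$$

*All variables of the description have explicit bounds.*

*Proof.* Write a coordinate of $(1+\Phi)/2$ as $a/b$, with $0\le a\le b<2^J$ and $J=O(T)$. Division with remainder gives

$$a/b=2^{-J-1}(Q+\rho/b),\qquad 0\le Q\le2^{J+1},\quad0\le\rho<b.$$

Apply Lemma 1 to the bits of $Q,\rho,b$, and call the resulting variables $\tilde Q_j,\tilde\rho_j,\tilde b_j$. Add variables $\tau,\tau_j$, for $0\le j<J$, subject to

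$$0\le\tau_j\le\tau\le1,\qquad\tau_j\le\tilde b_j,\qquad\tau-\tau_j\le1-\tilde b_j,\qquad\sum2^j\tau_j=\sum2^j\tilde\rho_j.$$

Represent the coordinate by $2^{-J-1}(\sum2^j\tilde Q_j+\tau)$, constrained to $[0,1]$. The true values are feasible, with $\tau=\rho/b$ and $\tau_j=\tau b_j$.

Let $Q,\rho,b$ now refer to $v$, and put $\delta=2\|p-v\|_1$. Every relaxed bit has error at most $\delta$, so $|\tau_j-\tau b_j|\le\delta$. It follows that $|\tau-\rho/b|\le|\tau b-\rho|\le2^{J+1}\delta$. The represented coordinate thus has error at most $2\delta+\delta$. Rescaling to $[-1,1]$ gives (2). □

## 4. Outline of the Construction

Lemma 2 controls a function only near the vertices of a cube, whereas we need an entire convex graph. We locate a point of the graph by successive subdivision. The subdivision tree is exponentially large, so we merge its nodes into a small network and use Lemma 2 to supply the data on each arc.

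Merging lets flow pass between unrelated parts of the tree. We shall see that flow must first gain slack by convexity before it can cause an error, and that the error then occurs at a much smaller scale.

### 4.1. SUBDIVISION

The nodes of the tree are the words $u$ of length $0,\dots,n$ whose letters are strings of $\beta$ bits. Put $\nu=n\beta$, and denote the root by $o$. Each node has

- a cube $Q_u=a_u+h_u[0,1]^r$,
- an affine function $\ell_u$,
- a *scale* $t_u$, which is zero or an integer power of two.

A circuit of size $T$ and depth $D$ computes these data from $u$. In particular, all scales lie in $\Theta=\{0\}\cup\{2^j:|j|\le T\}$.

Let $\mathcal L$ be a family of affine functions. A node $u$ is *near* $\ell\in\mathcal L$ if

$$\min_{Q_u}(\ell_u-\ell)<2t_u .$$

We make the following assumptions, for given integers $M\ge250r\nu$ and $N$.

(a) $Q_o=[0,1]^r$. Leaves have $h_u=t_u=0$, and all other nodes have $h_u>0$.

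(b) If $w$ is a son of $u$, then $Q_w\subset Q_u$, $\ t_w\le t_u/M$, and $|\ell_w-\ell_u|\le t_u$ on $Q_w$.

(c) For every $\ell\in\mathcal L$ and every $u$, we have $\ell_u\ge\ell$ on $Q_u$.

(d) At most $N$ nodes are near any given $\ell\in\mathcal L$. Each of them satisfies $\ell_u-\ell\le6t_u$ on $Q_u$.

### 4.2. MERGING THE NODES

Fix a prime $\pi$. Reading words as binary integers, define the *state* of $u$ by

$$s(u)=(\text{length of }u,\ u\bmod\pi,\ t_u).$$

The network has the single state $s(o)$ at level 0. At each level $k=1,\dots,n$ it has all states $(k,j,t)$ with $0\le j<\pi$ and $t\in\Theta$. We write $t(s)$ for the scale of a state.

An arc is a triple $e=(s,b,s')$, where $s,s'$ are at consecutive levels, $b$ is a letter, and $t(s')\le t(s)/M$. Put $t(e)=t(s)$. Every node $w=ub$ determines an arc $e(w)=(s(u),b,s(w))$.

### 4.3. THE LINEAR SYSTEM

Let $e=(s,b,s')$ leave level $k$, and let $i\in\{0,1\}^r$. For a word $u$ of length $k$, put $w=ub$ and let $z=a_w+h_wi$ be the corresponding corner of $Q_w$. Define

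$$\Phi_{e,i}(u)=\left(\mathbf 1[e(w)=e],\ \frac{z-a_u}{h_u},\ \frac{\ell_w(z)-\ell_u(z)}{t_u}\right),$$

where the last quotient is zero if $t_u=0$. Let $K_{e,i}$ be the polytope of Lemma 2 for this map. For $k=0$ it is a single point.

Introduce variables $(\lambda,p,\theta,c)$ for each pair $(e,i)$, subject to

$$\lambda\ge0,\qquad\theta\ge0,\qquad(p,\lambda,\theta,c)\in\lambda K_{e,i}. \tag{3}$$

This is a linear system, obtained by homogenizing the description as in disjunctive programming [1]. It implies $0\le p\le\lambda$ and $0\le\theta\le\lambda$ coordinatewise, and $|c|\le\lambda$. We regard $\lambda$ as a flow and omit the indices $(e,i)$ inside sums.

At each state $s$ of level $1,\dots,n-1$, require

$$\sum_{e\text{ into }s}\sum_i\big(\lambda,\ (p,\lambda b),\ \lambda i\big)=\sum_{e\text{ out of }s}\sum_i\big(\lambda,\ p,\ \theta\big), \tag{4}$$

where $b$ is the letter of $e$. These equations conserve the flow, the bits of the word, and the position within the cube. Finally, require

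$$\sum_{e\text{ out of }s(o)}\sum_i(\lambda,\theta)=(1,x),\qquad\eta=\ell_o(x)+\sum_{e,i}t(e)\,c. \tag{5}$$

Let $P_\pi$ be the set of points $(x,\eta)$ for which (3)–(5) are solvable. Put $N'=N(2^\beta+1)$, and let $P$ be the intersection of the polytopes $P_\pi$ over the first $\nu N'^2+1$ primes. A description of $P$ can be written down in time

$$\big(\sigma(T,D)\,N\,2^\beta\log M\big)^{O(1)}. \tag{6}$$

## 5. Validity of the Construction

PROPOSITION 1. *For every leaf $w$, the point $(a_w,\ell_w(a_w))$ belongs to $P$.*

*Proof.* Fix $\pi$, put $x=a_w$, and let $o=w_0,\dots,w_n=w$ be the path to $w$. For each $k\ge1$, write $x$ as a convex combination of the corners of $Q_{w_k}$, with weights $\lambda_i$. On the arc $e=e(w_k)$ take

$$(p,\lambda,\theta,c)=\lambda_i\big(w_{k-1},\Phi_{e,i}(w_{k-1})\big),$$

and take zero on all other arcs. At $s(w_k)$, both sides of (4) equal $(1,w_k,(x-a_{w_k})/h_{w_k})$. The arc $e(w_k)$ contributes $\ell_{w_k}(x)-\ell_{w_{k-1}}(x)$ to $\eta$ in (5), and these terms telescope. □

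PROPOSITION 2. *Every $(x,\eta)\in P$ satisfies $\eta\ge\ell(x)$ for all $\ell\in\mathcal L$.*

*Proof.* Fix $\ell$ and put $\psi_u=\ell_u-\ell$. One unit of flow crosses each level, so the last sum in (5) is at least $-t_o\sum_{k\ge0}M^{-k}\ge-2t_o$. This proves the assertion if the root is not near $\ell$. Assume that it is near.

Let $\mathcal T$ consist of the near nodes all of whose ancestors are near. By (a) and (c), it contains no leaf. An *exit* is a node outside $\mathcal T$ whose father is in $\mathcal T$.

There are at most $N'$ nodes of $\mathcal T$ and exits together. The difference of two distinct words of equal length has at most $\nu$ prime divisors. Hence, as in the hashing method of [10], one of our primes gives all these nodes different states. Fix that prime and a solution of (3)–(5) for $(x,\eta)$.

Call the states $s(v)$, $v\in\mathcal T$, *marked*. Call an arc *true* if it equals $e(w)$ for a son $w$ of a node of $\mathcal T$, and *false* otherwise. Let $m(e)=\sum_i\lambda$ be the flow on $e$. For an arc leaving the marked state $s(v)$, put

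$$\delta(e)=\sum_i\|p-\lambda v\|_1 .$$

Define

$$\Delta=\sum_{e\text{ leaving a marked state}}t(e)\delta(e),\qquad G=\sum_{e\text{ false}}t(e)m(e),\qquad Z=\sum_{w\text{ exit}}t_w\,m(e(w)).$$

We derive three inequalities.

*Step 1: errors in the words.* Since $0\le p\le\lambda$ and $v$ is binary, $\|p-\lambda v\|_1$ is linear in $(\lambda,p)$. For $v\in\mathcal T\setminus\{o\}$, equation (4) therefore gives

$$\sum_{e\text{ out of }s(v)}\delta(e)=\sum_{e\text{ into }s(v)}\sum_i\|(p,\lambda b)-\lambda v\|_1 .$$

The only true arc into $s(v)$ is $e(v)$, and it contributes $\delta(e(v))$. A false arc contributes at most $\nu m(e)$. Every incoming arc satisfies $t_v\le t(e)/M$, and arcs leaving the root have $\delta(e)=0$. Multiplying by $t_v$ and summing over $v$ yields $\Delta\le(\Delta+\nu G)/M$. Thus

$$\Delta\le2\nu G/M. \tag{7}$$

*Step 2: flow on false arcs.* Let $e$ be a false arc leaving a marked state $s(v)$. The first coordinate of $\Phi_{e,i}(v)$ is zero, so (2) and (3) give $m(e)\le12\delta(e)$. Such arcs contribute at most $12\Delta$ to $G$.

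The flow leaving an unmarked state has entered it either on the true arc of an exit or on a false arc. In the latter case the scale has dropped by a factor of at least $M$. Therefore

$$G\le12\Delta+Z+G/M. \tag{8}$$

*Step 3: the value.* For a marked state $s=s(v)$, let $\Psi_s(\lambda,\theta)$ be the linear function determined by

$$\Psi_s(1,\theta)=\psi_v(a_v+h_v\theta).$$

For an unmarked state put $\Psi_s=0$. By (c) and (d), we have $0\le\Psi_s\le6t(s)\lambda$ whenever $0\le\theta\le\lambda$. In particular, each coefficient of $\theta$ in $\Psi_s$ is at most $6t(s)$ in absolute value. No state of level $n$ is marked, so (4) and (5) give

$$\eta-\ell(x)=\sum_{e=(s,b,s')}\sum_i\big[\Psi_s(\lambda,\theta)+t(e)c-\Psi_{s'}(\lambda,\lambda i)\big].$$

On a false arc the bracket is at least $-(1+6/M)\,t(e)\lambda$.

Consider a true arc $e(w)$, where $w=vb$, and put $z=a_w+h_wi$. By (2), each coordinate of $(\theta,c)$ is within $12\|p-\lambda v\|_1$ of the corresponding coordinate of $\lambda\Phi_{e,i}(v)$. Hence

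$$\Psi_s(\lambda,\theta)+t_vc\ \ge\ \lambda\psi_w(z)-12(6r+1)\,t_v\|p-\lambda v\|_1 .$$

If $w\in\mathcal T$, the term $\lambda\psi_w(z)$ cancels $\Psi_{s'}(\lambda,\lambda i)$. If $w$ is an exit, then $s'$ is unmarked and $\psi_w(z)\ge2t_w$. Summing over all arcs, we obtain

$$\eta-\ell(x)\ge2Z-(1+6/M)G-84r\Delta. \tag{9}$$

Now eliminate $Z$ by (8), and then $\Delta$ by (7):

$$\eta-\ell(x)\ge(1-8/M)G-108r\Delta\ge\Big(1-\frac{8+216r\nu}{M}\Big)G\ge0.\qquad□$$

## 6. Value Functions with Small Programs

### 6.1. RANK ONE

THEOREM 1. *Let $f$ be a continuous convex piecewise linear function on $[0,1]$ whose breakpoints are rationals with denominators at most $2^L$, where $L\ge1$. Suppose we are given a circuit of size $T$ and depth $D$ that computes $f(j2^{-3L})$ from $j\in\{0,\dots,2^{3L}\}$. Then one can construct, in time*

$$T^{O(1+\log D/\log\log T)},$$

*a rational program $\mathbf R(x)$ with a scalar parameter $x$ such that $\varphi(x)=f(x)$ for every real $x\in[0,1]$.*

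*Proof.* Distinct breakpoints are at least $2^{-2L}$ apart. For bounded $L$ we can read the pieces off the circuit and list them, so assume that $L$ is large.

All slopes of $f$ are less than $2^{3T}$ in absolute value. Extend $f$ to the real line with slope $-2^{3T}$ on the left and $2^{3T}$ on the right. The extension is convex, and 0 and 1 become breakpoints. Let $\mathcal L$ consist of the affine pieces of $f$ on $[0,1]$. They are minorants on the whole line.

*The tree.* Let $M=2^\beta$ be the least power of two that is at least $750L$. Let $n-1$ be the least integer with $M^{n-1}\ge2^{2L+2}$. For large $L$ we have $\nu=n\beta\le3L$, so $M\ge250\nu$.

A word $u$ of length $k<n$ names an interval $Q_u=[a,a+h]$, where $h=M^{-k}$ and $a=uh$. Let $\ell_u$ be the chord of $f$ over this interval, and put

$$g_u=[f(a+2h)-f(a+h)]-[f(a)-f(a-h)]\ge0 .$$

Let $t_u$ be the least power of two that is at least $g_u$, with $t_u=0$ if $g_u=0$.

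The slopes of $f$ within $Q_u$ lie between the chord slopes of its two neighbouring intervals. Hence

$$f\le\ell_u\le f+t_u\quad\text{on }Q_u. \tag{10}$$

For a son $w$ of length less than $n$, the chord slopes of its neighbours lie in the same range. So $g_w\le g_u/M$, and $t_w\le t_u/M$.

At length $n-1$, the window $[a-h,a+2h]$ contains at most one breakpoint. If $g_u>0$, the chord lines of the two neighbours meet at a point of the graph of $f$ over $Q_u$. This point lies over the breakpoint if the breakpoint is in $Q_u$, and over an endpoint of $Q_u$ otherwise. If $g_u=0$, use the point $(a,f(a))$.

For every son $w$ of this node $u$, let $Q_w$ consist of the abscissa of the chosen point, let $\ell_w$ be constant and equal to its ordinate, and let $t_w=0$. Then (10) holds for all nodes, and (a)–(c) follow. All data are obtained from four values of $f$ by a bounded number of arithmetic operations.

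*The near nodes.* Fix $\ell\in\mathcal L$ and put $\phi=f-\ell\ge0$. For a near node with scale $t>0$, let $d_-\le d\le d_+$ be the increments of $\phi$ over the three intervals of its window. Then

$$t/2<d_+-d_-=g_u\le t.$$

One of $\phi(a),\phi(a+h)$ is less than $2t$. By symmetry, suppose that $\phi(a)<2t$. Nonnegativity of $\phi$ gives $d_-<2t$ and $d_+\ge d>-2t$. All three increments therefore lie in $(-3t,3t)$, and $\ell_u-\ell\le5t$ on $Q_u$.

Fix the length and the scale $t$. For nodes whose indices have the same parity, the open intervals $(d_-,d_+)$ are disjoint by convexity. Each has length greater than $t/2$, so at most 24 nodes of this length and scale are near. Thus (d) holds with $N=24n|\Theta|=T^{O(1)}$.

*Conclusion.* By Proposition 1, $P$ contains every vertex of the graph of $f$ over $[0,1]$, and hence the whole graph. By Proposition 2, it contains no point below that graph. The time bound follows from (6). □

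Thus, in rank one, any method that works on the matrices of $\mathbf R(x)$ also applies, at quasipolynomial cost, to a convex function given only by a circuit as in Theorem 1.

COROLLARY 1. *Let $f$ be continuous, convex and piecewise linear on $[0,1]$, and let the coordinates of the vertices of its graph be fractions of $L$-bit integers. Let $k$ be the least number of inequalities in a program $\mathbf R(x)$, with real coefficients, whose value function on $[0,1]$ is $f$. Let $T$ be the least size of a circuit as in Theorem 1. Then*

$$k\le T^{O(\log T/\log\log T)}\qquad\text{and}\qquad T\le(kL)^{O(1)}.$$

*Proof.* The first bound is Theorem 1. The second follows from a known rounding argument, given in Appendix A. □

REMARK. A convex polygon is the region between a convex and a concave function, so the corollary applies to polygons as well. It also shows why explicit planar lower bounds are hard to find. For a family of polygons with $L$-bit coordinates, a lower bound of $L^{\log L}$ inequalities would be a superpolynomial circuit lower bound for evaluating their boundaries.

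Suppose next that $A_2=a\rho^T$, with $a,\rho$ rational. Let $V(\xi)$ be the optimal value of (**P**) under the additional constraint $\rho^Tx=\xi$.

COROLLARY 2. *Let the data of* (**P**) *and of this factorization be rational, of total length $S$. If $V$ is finite and convex on $[0,1]$, then it coincides there with the value function of one linear program, which can be constructed in time $S^{O(\log S/\log\log S)}$.*

*Proof.* The value $V(\xi)$ is found in polynomial time by solving two linear programs, first the follower's and then the leader's. By complementary slackness, the feasible set of (**P**) is a union of faces of the polyhedron given by all its linear constraints.

The epigraph of $V$ over $[0,1]$ is therefore a finite union of planar polyhedra with descriptions of size $S^{O(1)}$. Each of its vertices is a vertex of one of these, and so has polynomial length. Apply Theorem 1. □

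### 6.2. HIGHER RANK WITH BOUNDED CURVATURE

THEOREM 2. *Fix $r$, let $L$ be sufficiently large in terms of $r$, and let $\kappa\le2^L$ be a positive integer. Let $f$ be differentiable on $R^r$, with*

$$\tfrac12|x-y|^2\le f(x)-f(y)-\nabla f(y)^T(x-y)\le\tfrac\kappa2|x-y|^2\qquad\forall x,y.$$

*Suppose we are given a circuit of size $T$ and depth $D$ that computes $f$ and the coordinates of $\nabla f$, within $2^{-4L-2}$, on the grid of mesh $2^{-2L}$ in $[0,1]^r$. Then in time $(\kappa\,\sigma(T,D))^{O(1)}$ one can construct a program $\mathbf R(x)$ such that*

$$f\le\varphi\le f+2r2^{-L}\quad\text{on }[0,1]^r .$$

*Proof.* Let $M$ be the least power of two that is at least $500r^2L$, and put $\beta=r\log M$. Let $n-1$ be the least integer with $M^{n-1}\ge2^L$. For large $L$ we have $\nu\le2rL$ and $M^{n-1}\le2^{2L}$.

Words of length $k<n$ name the cubes of the grid of mesh $h=M^{-k}$. Put $\rho=\kappa rh^2$. Let $\ell_u$ be the computed tangent plane at $a_u$, raised by $\rho$. On $Q_u$, the error of computation and the error of linearization are each at most $\rho/2$. Hence $f\le\ell_u\le f+2\rho$ there. Let $t_u$ be the least power of two that is at least $2\rho$.

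At the last step, the first $r$ bits of the letter select a corner of the father's cube. The leaf keeps the father's affine function and has scale zero. With $\mathcal L$ the family of tangent planes of $f$, conditions (a)–(c) hold.

Let $\ell$ be tangent at $y$, and put $\phi=f-\ell$. If $u$ is near, then some $x\in Q_u$ has $\phi(x)<2t_u<8\rho$. Thus $|x-y|<4h\sqrt{\kappa r}$, and there are at most $(8\sqrt{\kappa r}+2)^r$ near nodes of each length.

Since $\phi\ge0$ everywhere, the upper quadratic bound gives $|\nabla\phi(x)|^2\le2\kappa\phi(x)$. Consequently, for all $x'\in Q_u$,

$$\phi(x')\le2\phi(x)+\kappa|x'-x|^2\le5t_u.$$

Together with $\ell_u\le f+t_u$, this proves (d).

Proposition 2 gives $\varphi\ge f$. On each cube of length $n-1$, Proposition 1 gives $\varphi\le\ell_u\le f+2\kappa r4^{-L}$. The time bound is again (6). □

## 7. An Example of Rank Four

For $x\in R^4$ define

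$$\ell_{a,b}(x)=2ax_4+2bx_3-a^2x_2-2abx_1-b^2,\qquad f_*(x)=\max_{0\le a,b\le1/3}\ell_{a,b}(x).$$

The function $f_*$ is convex and Lipschitz. It is evaluated in polynomial time by maximizing a quadratic over a square. Fitting a line to data by least squares leads to this function, since

$$v^2-\ell_{a,b}(u,u^2,v,uv)=(v-au-b)^2. \tag{11}$$

The next lemma rests on the classical smoothing estimate for the Radon transform. Hatami, Hosseini and Lovett [12] used a related insensitivity to shifts in communication complexity.

LEMMA 3. *Let $0<\varepsilon\le1/2$. Suppose that*

$$(v-au-b)^2+2\varepsilon=\sum_{j=1}^k\alpha_j(u,v)\beta_j(a,b)$$

*on $[0,1]^2\times[0,1/3]^2$, with nonnegative measurable factors. Then $k\ge c\,\varepsilon^{-1/6}$ for an absolute constant $c>0$.*

*Proof.* For measurable sets $A\subset[0,1]^2$ and $B\subset[0,1/3]^2$, put

$$I(\delta)=\iiint\mathbf 1_A(u,au+b+\delta)\,\mathbf 1_B(a,b)\,du\,da\,db .$$

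Let $\hat A,\hat B$ be the Fourier transforms of the two indicators in their second variables. Parseval's formula gives $I(\delta)=\int e^{2\pi i\xi\delta}J(\xi)\,d\xi$, where

$$J(\xi)=\iint\hat A(u,\xi)\overline{\hat B(a,\xi)}\,e^{2\pi i\xi au}\,du\,da .$$

By Plancherel's theorem in $u$,

$$|J(\xi)|\le|\xi|^{-1/2}\|\hat A(\cdot,\xi)\|_2\|\hat B(\cdot,\xi)\|_2.$$

Also $|e^{2\pi i\xi\delta}-1|\le\sqrt{4\pi|\xi|\delta}$ for $\delta>0$. The Cauchy–Schwarz inequality now yields

$$|I(\delta)-I(0)|\le\sqrt{4\pi\delta\,|A||B|}\le\tfrac13\sqrt{4\pi\delta}. \tag{12}$$

Discard zero terms of the factorization, and rescale so that $\sup\alpha_j=1$. Then $\beta_j\le2$. Put $\delta=2\sqrt{k\varepsilon}$. If $\delta>1/3$, then $k>1/(36\varepsilon)$ and we are done. Assume therefore that $\delta\le1/3$.

For $1\le j\le k$ and integers $0\le l\le\log(1/(2\varepsilon))$, put

$$A_{jl}=\{\alpha_j>2^{-l-1}\},\qquad B_{jl}=\{\beta_j\ge2^{l+2}\varepsilon\}.$$

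On $A_{jl}\times B_{jl}$ we have $\alpha_j\beta_j>2\varepsilon$, and hence $v\ne au+b$. So $I(0)=0$ for each of these pairs of sets.

On the other hand, take any $(u,a,b)\in[0,1]\times[0,1/3]^2$, and put $v=au+b+\delta\in[0,1]$. Some term $\alpha_j\beta_j$ is at least $\delta^2/k=4\varepsilon$. Then $\alpha_j\ge2\varepsilon$, and the integer $l$ with $2^{-l-1}<\alpha_j\le2^{-l}$ places the pair in $A_{jl}\times B_{jl}$.

The triples $(u,a,b)$ have total measure $1/9$. By (12),

$$\tfrac19\le k\log(1/\varepsilon)\cdot\tfrac13\sqrt{8\pi}\,(k\varepsilon)^{1/4}.$$

Hence $k\ge\varepsilon^{-1/5}(16\log(1/\varepsilon))^{-4/5}\ge c\,\varepsilon^{-1/6}$. □

THEOREM 3. *As $\varepsilon\to0$, each of the following requires $\Omega(\varepsilon^{-1/6})$ inequalities, even with real coefficients:*

(i) *a program $\mathbf R(x)$ with $|\varphi-f_*|\le\varepsilon$ on $[0,1]^4$;*

(ii) *a description of a polyhedron $P$ of symmetric $3\times3$ matrices with*
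$$\{X\succeq0:\operatorname{tr}X\le3\}\subset P\subset\{X\succeq-\varepsilon I\}.$$

*Proof.* In (i), the epigraph of $\varphi$ over the cube contains the points $(u,u^2,v,uv,v^2+\varepsilon)$ for $u,v\in[0,1]$. The affine functions $\eta-\ell_{a,b}(x)+\varepsilon$ are nonnegative on it. By (11), their values at these points are $(v-au-b)^2+2\varepsilon$.

In (ii), use the points $X=(1,u,v)^T(1,u,v)$ and the functions $q^TXq+2\varepsilon$, where $q=(-b,-a,1)^T$. These functions are nonnegative on $P$, since $|q|^2<2$, and they take the same values as before.

In both cases, apply (1) and Lemma 3. □

Fawzi [7] proved that the $3\times3$ semidefinite cone has no exact second-order cone representation. Braun *et al.* [5] proved limits to linear approximation of semidefinite programs of growing order. Part (ii) is a quantitative bound at the fixed order three.

Let $f_L$ be defined like $f_*$, with $a$ and $b$ restricted to multiples of $2^{-L}$. It is convex and piecewise linear, with coefficients of $O(L)$ bits.

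COROLLARY 3. *The function $f_L$ can be evaluated in polynomial time. On $[0,1]^4$ it is the leader's cost in a two-level program with four leader variables and $L^{O(1)}$ inequalities. Every program $\mathbf R(x)$ with value function $f_L$ on that cube has $\Omega(2^{L/6})$ inequalities.*

*Proof.* On the cube, $0\le f_*-f_L\le8\cdot2^{-L}$. Theorem 3 therefore gives the last assertion.

We have $f_L(x)=\max\{(x,1)^Tz:z\in P_L\}$, where $P_L\subset R^5$ is the convex hull of the vectors $(-2ab,-a^2,2b,2a,-b^2)$ for the admitted pairs $(a,b)$. Del Pia and Weismantel [6] showed that a rational quadratic can be optimized over the integer points of a rational polygon in polynomial time. Linear optimization over $P_L$ is thus polynomial.

The theorem of [23] states that, for a family of rational polytopes with vertices of polynomial length and polynomial-time linear optimization, there are polytopes $Q_L,Q_L'$ with extended formulations of polynomial size such that $P_L+Q_L=Q_L'$. We may apply it after padding $P_L$ with zero coordinates to dimension $L$.

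By linear programming duality, $f_L$ is then the difference of the value functions of two small programs with $x$ in the right-hand side. Let the follower solve both, by minimizing the sum of their objectives. Let the leader pay the difference. □

REMARK. For $r\ge4$, a power of $\kappa$ is unavoidable in Theorem 2. Let $f^\varepsilon$ be the Moreau envelope of $f_*$ with parameter $\varepsilon$, and put $f=f^\varepsilon/\varepsilon+|x|^2/2$. This function satisfies the curvature assumption with $\kappa=\lceil1+\varepsilon^{-2}\rceil$, and the ellipsoid method computes it and its gradient in polynomial time. On the cube, $\varepsilon f$ is within $O(\varepsilon)$ of $f_*$. Approximating $f$ even within 1 therefore requires $\Omega(\kappa^{1/12})$ inequalities.

## Appendix A

We prove the second bound in Corollary 1. The method is the rounding argument of Rothvoß [18], which was applied to polygons in [8].

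Write the polygon $P=\{(x,\eta):0\le x\le1,\ f(x)\le\eta\le2^{L+1}\}$ as $Az\le b$, with integer entries of $O(L)$ bits. By (1),

$$b-Az=Uy(z)\qquad\forall z\in P,$$

where $U\ge0$, $y(z)\in R_+^s$ and $s=k+O(1)$. Discard zero terms and rescale so that $\sup_Py_j=1$ for every $j$. The entries of $U$ are then at most $2^{O(L)}$.

Among the rows of $(A,U,b)$, choose a basis $I$ of the row space that has maximal volume. Then $|I|\le s+3$. By Cramer's rule, every row is a combination of the chosen rows with coefficients in $[-1,1]$.

Round $U_I$ to a matrix $\bar U$ whose entries are multiples of $\delta$, and consider the system

$$\|b_I-A_Iz-\bar Uy\|_\infty\le s\delta,\qquad0\le y\le1. \tag{13}$$

It is solvable for every $z\in P$. Conversely, any solution satisfies $\|b-Az-Uy\|_\infty\le\delta'$, where $\delta'=2s(s+3)\delta$. Hence $Az\le b+\delta'$.

The lower edges of $P$ have nonzero integer coefficients of $\eta$. So, for fixed $x\in[0,1]$, the minimum of $\eta$ subject to (13) is within $\delta'$ of $f(x)$.

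At a multiple of $2^{-3L}$, the value of $f$ has denominator $2^{O(L)}$. Choose $\delta$ to be a sufficiently small power of two, with $\log(1/\delta)=O(L+\log s)$. Linear programming followed by continued fraction rounding then recovers $f(x)$ exactly in time $(sL)^{O(1)}$. Wiring the data of (13) into this algorithm gives the required circuit.
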